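\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\def\law{\xrightarrow{d}}

\begin{document}

\title{The Asymptotic Distribution of the Determinant\\ of a Random Correlation Matrix\\ with Prescribed Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random correlation matrices with a given pattern of zeros appear when dependence is described by a graph. The author of \cite{Roverato2002} uses their unnormalised version as a prior for Gaussian graphical models, and the authors of \cite{Cordoba} need them as test cases for structure learning. When there are no zeros, the authors of \cite{HN} obtain the limit law of the determinant from a factorisation into independent Beta variables. For a general pattern no such factorisation is available. We show that the limit law persists without it. Let the free entries form any graph on $d$ vertices in which every cut contains at least a fixed fraction of its possible edges, and let $R$ be uniform on the correlation matrices that vanish off this graph. Our main result is that $\ln\det R$, centred at its mean and divided by $\sqrt{2\ln d}$, is asymptotically standard normal. Under the same hypothesis the smallest eigenvalues of $R$, multiplied by twice the number of edges, have the hard edge limit of a Wishart matrix. The hypothesis holds for almost every graph, and it allows any fixed proportion, less than one, of the correlations to be zero. Connectedness and minimum degree $d/2$ do not suffice for the main result.

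\noindent{\footnotesize {\bf Keywords}: random correlation matrix, determinant, $G$-Wishart distribution, non-decomposable graph, universality, hard edge}
\end{abstract}

\section{Introduction}

The authors of \cite{Joe} and \cite{LKJ} generate a uniformly distributed $d\times d$ correlation matrix from independent partial correlations on a vine. Since a vine also factorises the determinant \cite{KC}, the authors of \cite{HN} can write the log-determinant as a sum of independent variables. They conclude that it is asymptotically normal with variance $(2+o(1))\ln d$. They also observe that the logarithmic law for matrices with independent entries \cite{Girko,NV} predicts this variance, although it does not apply. This raises the question whether the law is a by-product of the vine factorisation or a general feature of random correlation matrices.

Later work gives sharp rates in the Gaussian case \cite{Zhao}, describes the spectrum of the uniform matrix \cite{Hansen}, and extends the logarithmic law to sample correlation matrices of non-Gaussian data \cite{PHK,LLXZ}. In these papers the matrix is built from an array of independent variables. We study the question in the setting of graphical models, where such a construction is generally not available.

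Let $G$ be a graph on $[d]=\{1,\dots,d\}$ with $e(G)$ edges. Let $\mathcal{E}(G)$ be the set of positive definite correlation matrices $(\rho_{ij})$ with $\rho_{ij}=0$ whenever $i\ne j$ are not adjacent. It is a bounded open convex subset of $\R^{e(G)}$. Throughout, $\eta\ge1$ is fixed and $2\eta$ is an integer. The matrix $R$ has density proportional to $\det(R)^{\eta-1}$ on $\mathcal E(G)$, and $D_d=\det R$. The uniform distribution is the case $\eta=1$.

The $G$-Wishart matrix $\Sigma$ has the same zeros, a free diagonal, and density proportional to $\det(\Sigma)^{\eta-1}e^{-\tr\Sigma/2}$ on the positive definite matrices. Write $\Sigma=\Lambda^{1/2}R\Lambda^{1/2}$ with $\Lambda$ diagonal. The Jacobian is $\prod_i\Lambda_{ii}^{\deg(i)/2}$, so $R$ has the law above, and
\begin{equation}\label{radii}
R,\Lambda_{11},\dots,\Lambda_{dd}\ \text{are independent},\qquad \Lambda_{ii}\sim\chi^2_{2\eta+\deg(i)}.
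\end{equation}
For chordal graphs the factorisation has the following counterpart \cite{Roverato2000}.

\begin{thm}\label{chordal}
Let $G$ be chordal, and let $\nu_j$ be the number of later neighbours of $j$ in a perfect elimination ordering. Then $\det\Sigma$ is a product of independent $\chi^2_{2\eta+\nu_j}$ variables, $j=1,\dots,d$.
\end{thm}

\noindent For general graphs even the normalising constant is hard to obtain. The authors of \cite{AM} estimate it by simulation, and the authors of \cite{ULR} express it through differential operators and infinite series. To our knowledge, no limit law for the determinant was known beyond graphs with an explicit product formula. We treat the following class.

\begin{defn}
Let $0<\varepsilon\le1$. The graph $G$ is called $\varepsilon$-connected if, for every $A\subset[d]$, at least $\varepsilon\,\#A\,(d-\#A)$ edges join $A$ to its complement.
\end{defn}

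\begin{remark}
Minimum degree $(\frac12+\varepsilon)d$ implies $\varepsilon$-connectedness. If each pair is an edge independently with a fixed probability $p>0$, then $G$ is $\frac p2$-connected with probability tending to one, by Chernoff's inequality and a union bound. We may therefore set, for example, a randomly chosen $99\%$ of the correlations to zero.
\end{remark}

For $\varepsilon$-connected graphs, with $\varepsilon$ fixed, we prove the logarithmic law in Theorem \ref{main} and identify the limit of the smallest eigenvalues in Theorem \ref{edge}.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The dimension $d$ is large. Constants $c,C>0$ and those in $O(\cdot)$ depend only on $\varepsilon$, $\eta$ and, where one appears, a fixed exponent $p$. A quantity is \emph{negligible} if it is $O(d^{-q})$ for every fixed $q$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. These bounds are uniform in $G$ and in all indices, so polynomially many such events may be intersected.

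\section{Main Results}

Put $n=d-1+2\eta$. Let $X=O\Sigma^{1/2}$, where $O$ is an independent, uniformly distributed $n\times d$ matrix with orthonormal columns. The columns $x_1,\dots,x_d$ of $X$ have Gram matrix $\Sigma$, and so form an orthogonal representation of $G$ in the sense of \cite{LSS}. For $S\subset[d]$, let $X_S$ consist of the columns indexed by $S$, and set
\[
\Sigma_S=X_S^TX_S,\quad K_S=\Sigma_S^{-1},\quad X_S^+=K_SX_S^T,\quad P_S=X_SX_S^+,\quad Q_S=I-P_S,
\]
with $P_\emptyset=0$. Let $N_i$ be the set of $j\ne i$ that are \emph{not} adjacent to $i$, and let $T_i=Q_{N_i}$. The next statement is a geometric form of the column update used in Gibbs samplers for precision matrices; see for instance \cite{Wang}.

\begin{lem}\label{column}
Given all the other columns, $x_i$ has the $N(0,T_i)$ distribution.
\end{lem}

\begin{proof}
Let $S=[d]\setminus\{i\}$, $b=X_S^Tx_i$ and $u=|Q_Sx_i|^2=\Sigma_{ii}-b^TK_Sb$. Given $\Sigma$, the law of $X_S$ depends only on $\Sigma_S$. Hence, given $X_S$, the pair $(b,u)$ has density proportional to $e^{-b^TK_Sb/2}u^{\eta-1}e^{-u/2}$, with $b$ restricted to vanish on $N_i$. Thus $P_Sx_i=X_SK_Sb$ is standard normal on the range of $P_S-P_{N_i}$, and $u$ is an independent $\chi^2_{2\eta}$ variable. By rotation invariance, the direction of $Q_Sx_i$ is independent of $(b,u)$ and uniform in the range of $Q_S$, which has dimension $2\eta$.
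\end{proof}

\noindent Write $\nabla_i$ for differentiation in $x_i$. Lemma \ref{column} gives the integration by parts formula
\begin{equation}\label{ibp}
\E\langle x_i,v(X)\rangle=\E\tr\big(T_i\nabla_iv(X)\big).
\end{equation}
If $Q$ is a projection that depends only on the other columns, and $\mu=\tr(QT_i)$, then the chi-square bounds of \cite{LM} give, conditionally on those columns,
\begin{equation}\label{chi}
P\left(\big||Qx_i|^2-\mu\big|>2\sqrt{\mu s}+2s\right)\le2e^{-s},\qquad s>0.
\end{equation}

The law of $x_j$ given only the \emph{earlier} columns involves an intractable integral over the later ones, so the usual martingale argument is not at hand. We use \eqref{ibp} instead, together with two propositions proved in the Appendix. Set $r_0=\lceil d^{1/20}\rceil$.

\begin{prop}\label{cond}
Let $G$ be $\varepsilon$-connected. Then w.o.p.\ $\|K_{N_i}\|\le C/d$ for all $i$. Moreover, for each partition $[d]=F\cup L$ with $r=\#L\ge r_0$, the following hold w.o.p., for all $i\in[d]$ and $l\in F$:
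\begin{enumerate}
\item $\|Q_FX\|^2\le Cr$ and $\tr(Q_FP_{N_i})\le Cr^2/d$;
\item $(K_F)_{ll}\le C/r$ and $\|K_F\|\le Cd/r^2$;
\item $\|X_F^+X\|^2\le Cd/r$ and $|X_F^+P_{N_i}|^2\le C$.
\end{enumerate}
\end{prop}

\noindent Call a function of $X$ \emph{invariant} if it is unchanged by orthogonal transformations of $\R^n$ and by changing the sign of any column.

\begin{prop}\label{poincare}
Let $G$ be $\varepsilon$-connected and fix $p$. Let $f:\R^{n\times d}\to\R$ be invariant and $C^2$, and suppose that $f$ and its first and second derivatives are bounded by $d^p$. Then, up to a negligible term,
\[
\var f(X)\le C\,\E|\nabla f(X)|^2.
\]
\end{prop}

\begin{thm}[Main Theorem]\label{main}
Fix $\varepsilon>0$ and an integer $2\eta\ge2$. For every $\varepsilon$-connected graph on $d$ vertices,
\[
\var(\ln D_d)=2\ln d+O(\sqrt{\ln d}),
\]
and the $1$-Wasserstein distance satisfies
\[
d_W\left(\frac{\ln D_d-\E\ln D_d}{\sqrt{2\ln d}},\,N(0,1)\right)\le\frac{C}{\sqrt{\ln d}}.
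\]
Both statements also hold with $\det\Sigma$ in place of $D_d$.
\end{thm}

\begin{proof}
Every degree is at least $\varepsilon(d-1)$, so $\var(\ln\det\Lambda)=O(1)$ by \eqref{radii}. It is therefore enough to treat $Y=\ln\det\Sigma$. As in Girko's method of perpendiculars \cite{Girko}, put
\[F_j=\{1,\dots,j-1\},\qquad Q_j=Q_{F_j},\qquad u_j=|Q_jx_j|^2,
\]
so that $Y=\sum_j\ln u_j$. The rank of $Q_j$ is $r_j=n-j+1$. Let
\[
s_j=u_j/r_j-1,\qquad t_j=\tr(Q_jP_{N_j})=r_j-\tr(Q_jT_j).
\]
We have $0\le t_j\le n$, and $Q_F$ increases when $F$ shrinks. Proposition \ref{cond}(1) and \eqref{chi} thus give, for each fixed $p$,
\begin{equation}\label{moments}
\|t_j\|_{L^p}\le C\max(r_j,r_0)^2/d,\qquad \|s_j\|_{L^p}\le C\big(r_j^{-1/2}+r_j/d\big).
\end{equation}
Furthermore, $u_j\ge|Q_{[d]\setminus\{j\}}x_j|^2\sim\chi^2_{2\eta}$, and so
\begin{equation}\label{logs}
\|\ln(1+s_j)\|_{L^p}\le C\ln(2r_j).
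\end{equation}
Call $j$ \emph{early} if $r_j>\sqrt d$, and \emph{late} otherwise.

\medskip\noindent\emph{Step 1: an exact identity.} Let $h_j=1/r_j$ for early $j$, and $h_j=(1-s_j/2)/r_j$ for late $j$. With $w_j=Q_{[d]\setminus\{j\}}x_j$ we have $\nabla_jY=2w_j/|w_j|^2$. Both $T_j$ and $Q_j$ fix $w_j$. Hence, whatever the graph,
\[
\langle T_jQ_jx_j,\nabla_jY\rangle=2.
\]
Let $\varphi$ be $C^1$ with bounded derivative, and apply \eqref{ibp} to $v=\varphi(Y)h_jQ_jx_j$. This is legitimate: as a function of $x_j$, the field $v$ is singular only on the subspace $w_j=0$, of codimension $2\eta\ge2$, and its derivative is integrable there. We obtain
\begin{equation}\label{stein}
\E[S_j\varphi(Y)]=2\,\E[h_j\varphi'(Y)],
\end{equation}
where
\[
S_j=\begin{cases}s_j+t_j/r_j,& j\text{ early},\\[2pt]
(1-s_j/2)(s_j+t_j/r_j)+|T_jQ_jx_j|^2/r_j^2,& j\text{ late}.\end{cases}
\]
In particular $\E S_j=0$. We show next that $Y-\sum_jS_j$ has bounded variance.

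\medskip\noindent\emph{Step 2: the late indices.} We have $0\le u_j-|T_jQ_jx_j|^2\le t_ju_j$. For all $s>-1$ we also have $|\ln(1+s)-s+s^2/2|\le C|s|^3(1+|\ln(1+s)|)$. It follows that
\[
\left|\ln\frac{u_j}{r_j}-S_j+\frac1{r_j}\right|\le C|s_j|^3\big(1+|\ln(1+s_j)|\big)+\frac{|s_j|}{r_j}+C(1+|s_j|)\frac{t_j}{r_j}.
\]
By \eqref{moments} and \eqref{logs}, the $L^2$ norms of the right-hand sides sum to at most
\[
C\sum_{r\le\sqrt d}\left(\frac{\ln(2r)}{r^{3/2}}+\frac{\max(r,r_0)^2}{rd}\right)=O(1).
\]

\medskip\noindent\emph{Step 3: the early indices.} Up to a constant, their contribution is the invariant function $g=g_1-g_2$, where
\[
g_1=\sum_{j\text{ early}}\big[\ln(1+s_j)-s_j\big],\qquad g_2=\sum_{j\text{ early}}\frac{t_j}{r_j}.
\]
These sums need not be small, so we bound their gradients. Let $\Omega$ be the event that Proposition \ref{cond} holds for all initial segments $F$ of length at most $d-r_0$.

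Write $Q_jx_j=Xb_j$, with $b_j=e_j-X_{F_j}^+x_j$ padded with zeros. Then $\nabla u_j=2(Q_jx_j)b_j^T$. The vectors $Q_jx_j$ are mutually orthogonal, so
\[
|\nabla g_1|^2=4\sum_{j\text{ early}}s_j^2|b_j|^2/u_j.
\]
On $\Omega$ we have $|b_j|^2\le Cd/r_j$ and $1/u_j=(K_{F_{j+1}})_{jj}\le C/r_j$. By \eqref{moments},
\[
\E\big[|\nabla g_1|^2 1_\Omega\big]\le C\sum_{\sqrt d<r\le n}\left(\frac1r+\frac{r^2}{d^2}\right)\frac d{r^2}=O(1).
\]

For $g_2$, abbreviate $F=F_j$, $N=N_j$ and $r=r_j$. The derivative of $P_S$ in a direction $V$ is $Q_SV_SX_S^+$ plus its transpose. Therefore
\[
|\nabla t_j|\le2\big|Q_FX_NK_N(X_F^+X_N)^T\big|+2\big|Q_FX_NK_N\big|.
\]
Both matrices have rank at most $r$. On $\Omega$ their operator norms are at most $C\sqrt r\cdot d^{-1}\cdot\sqrt{d/r}$ and $C\sqrt r/d$, respectively. Hence $|\nabla t_j|\le C\sqrt{r/d}$, and $|\nabla g_2|\le C\sum_{r\le n}(rd)^{-1/2}=O(1)$ on $\Omega$.

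To use Proposition \ref{poincare} we cut $g$ off. Let $F_*$ be the set of early indices, and put
\[
\Psi=\tr\Sigma+\tr K_{F_*}+\sum_i\tr K_{N_i},
\]
with $\Psi=\infty$ if an inverse does not exist. Let $f=g\,\chi(\Psi/d^3)$, where $\chi$ is a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. Where $\Psi\le2d^3$, all matrices entering $g$ and all the $1/u_j$ are polynomially bounded. Thus $f$ satisfies the hypotheses of Proposition \ref{poincare}. On $\Omega$ we have $\Psi<d^3$, so $\E|\nabla f|^2=O(1)$. Since $\|g\|_{L^4}$ is polynomially bounded, $\|f-g\|_{L^2}$ is negligible. We conclude that $\var g=O(1)$.

\medskip\noindent\emph{Step 4: conclusion.} Let $\sigma^2=2\ln d$. Steps 2 and 3 give $Y-\E Y=\sum_jS_j+\Delta_1$, and \eqref{moments} gives $2\sum_jh_j=\sigma^2+\Delta_2$, where $\Delta_1$ and $\Delta_2$ are $O(1)$ in $L^2$. Summing \eqref{stein},
\begin{equation}\label{final}
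\E[(Y-\E Y)\varphi(Y)]-\sigma^2\E\varphi'(Y)=\E[\Delta_1\varphi(Y)]+\E[\Delta_2\varphi'(Y)].
\end{equation}
The choice $\varphi(y)=y-\E Y$ gives $\var Y=\sigma^2+O(1+\sqrt{\var Y})$, which is the first claim. Now let $U=(Y-\E Y)/\sigma$. Stein's lemma \cite{CGS} bounds $d_W(U,N(0,1))$ by the supremum of $|\E[U\phi(U)-\phi'(U)]|$ over $C^1$ functions with $|\phi|\le2$ and $|\phi'|\le1$. By \eqref{final} this supremum is $O(1/\sigma)$.
\end{proof}

\section{Spin-off Results}

The blocks of $R$ that belong to different components of $G$ are independent. Applying Theorem \ref{main} to each block shows that the variance counts the components.

\begin{cor}
Let $G$ have a fixed number $q$ of components, each $\varepsilon$-connected and each with at least $\varepsilon d$ vertices. Then, as $d\to\infty$,
\[
\frac{\ln D_d-\E\ln D_d}{\sqrt{2q\ln d}}\law N(0,1).
\]
\end{cor}

\noindent The next proposition shows that the graph must be both well connected and fairly dense for a statement like Theorem \ref{main} to hold in general.

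\begin{prop}\label{examples}
\begin{enumerate}
\item Let $G$ be the union of two cliques of size $(d+s)/2$ that share $s=d^{\gamma+o(1)}$ vertices, where $0<\gamma<1$. Then $G$ is connected and has minimum degree at least $d/2$, but $\ln D_d$ is asymptotically normal with variance $(4-2\gamma+o(1))\ln d$.
\item Let $i,j$ be adjacent when $0<|i-j|\le b$, where $b\to\infty$ and $b=o(d/\ln d)$. Then $\var(\ln D_d)=(1+o(1))d/b$, which is of larger order than $\ln d$.
\end{enumerate}
\end{prop}

\begin{proof}
Both graphs are chordal. By Theorem \ref{chordal} and \eqref{radii}, the cumulant of order $k\ge2$ of $\ln D_d$ is
\[
\sum_j\psi_{k-1}\left(\eta+\frac{\nu_j}2\right)-\sum_j\psi_{k-1}\left(\eta+\frac{\deg(j)}2\right),
\]
where the $\psi_k$ are the polygamma functions, and $\psi_1(x)=1/x+O(x^{-2})$. In the first graph the $\nu_j$ run once through $s,\dots,\frac{d+s}2-1$ and once through $0,\dots,\frac{d+s}2-1$. The variance is $2\ln(d/s)+2\ln d+O(1)$, and each higher cumulant is bounded. In the second graph $\nu_j=\min(b,d-j)$. For $k=2$ the two sums are then $(2+o(1))d/b$ and $(1+o(1))d/b$.
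\end{proof}

\section{The Smallest Eigenvalues of a Random Correlation Matrix}

The factor $\ln d$ in the variance reflects the fact that $R$ is nearly singular. We now show that the smallest eigenvalues themselves depend on the graph, in the limit, only through its number of edges.

Let $W_r=Z_r^TZ_r$, where $Z_r$ is an $(r+2\eta-1)\times r$ matrix of independent standard normal variables. For each fixed $k$, the $k$ smallest eigenvalues of $rW_r$ converge jointly in law, as $r\to\infty$, to the first $k$ points of the hard edge process $0<\zeta_1<\zeta_2<\cdots$, and $\zeta_k\to\infty$ almost surely \cite{RR}. The authors of \cite{TV} prove universality of the hard edge for matrices with independent entries by reducing the inverse to a small matrix. We follow that idea.

We need a comparison with independent columns. Its proof is the usual Gaussian interpolation, used in a similar way in \cite{NPV}.

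\begin{lem}\label{convex}
Let $[d]=F\cup L$ be a partition with $r=\#L$, and let $Z$ be an $n\times r$ matrix of independent standard normal variables. Then $\E[\phi(X_L)\mid X_F]\le\E\phi(Z)$ for every convex $\phi$. In particular, if the matrix $J$ is a function of $X_F$, then with probability at least $1-e^{-r/2}$,
\begin{equation}\label{chevet}
\|JX_L\|\le|J|+2\sqrt r\,\|J\|.
\end{equation}
\end{lem}

\begin{proof}
Condition on $X_F$. By approximation, we may assume that $\phi$ is smooth with bounded Hessian. Taking $Z$ independent of $X$, formula \eqref{ibp} gives
\[
\frac{d}{dt}\E\,\phi\big(\sqrt t\,Z+\sqrt{1-t}\,X_L\big)=\frac12\sum_{l\in L}\E\tr\big((I-T_l)\nabla_l^2\phi\big)\ge0.
\]
Chevet's inequality and Gaussian concentration give
\[
\ln\E e^{\theta\|JZ\|}\le\theta\big(|J|+\sqrt r\|J\|\big)+\theta^2\|J\|^2/2,\qquad\theta>0.
\]
The same bound therefore holds for $X_L$, and Markov's inequality yields \eqref{chevet}.
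\end{proof}

\begin{thm}[Hard edge]\label{edge}
Fix $\varepsilon>0$, an integer $2\eta\ge2$ and $k\ge1$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $R$. Along any sequence of $\varepsilon$-connected graphs with $d\to\infty$,
\[
2e(G)\,(\lambda_1,\dots,\lambda_k)\law(\zeta_1,\dots,\zeta_k).
\]
\end{thm}

\begin{proof}
Let $L$ consist of the last $r=r_0$ indices, and let $F$ be its complement. Put
\[
J=\Lambda_F^{1/2}X_F^+,\qquad \tau=|J|^2=\sum_{l\in F}\frac{|x_l|^2}{|Q_{F\setminus\{l\}}x_l|^2}.
\]
By \eqref{chi} and Proposition \ref{cond}(1), w.o.p.\ the numerators are $(1+o(1))\deg(l)$ and the denominators are $(1+o(1))r$, uniformly in $l$. Since $e(G)\ge cd^2$, Proposition \ref{cond} gives, w.o.p.,
\begin{equation}\label{tau}
r\tau=(1+o(1))\,2e(G),\qquad\|J\|^2\le C\tau/r,\qquad|JP_{N_l}|^2\le C\tau r/d.
\end{equation}

Let $W=X_L^TQ_FX_L$ and $\beta=X_F^+X_L$. Block inversion reads
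\[
\Sigma^{-1}=\begin{pmatrix}K_F&0\\0&0\end{pmatrix}+\begin{pmatrix}-\beta\\ I\end{pmatrix}W^{-1}\begin{pmatrix}-\beta\\ I\end{pmatrix}^T.
\]
In $R^{-1}=\Lambda^{1/2}\Sigma^{-1}\Lambda^{1/2}$, the first term contributes a matrix of norm $\|J\|^2=o(r\tau)$. The nonzero eigenvalues of the second contribution are those of $\tau W^{-1}\Gamma$, where
\[
\Gamma=\tau^{-1}\big(X_L^TJ^TJX_L+\Lambda_L\big).
\]
It remains to show that the $k$ largest eigenvalues of $(rW)^{-1}\Gamma$ converge in law to $(1/\zeta_1,\dots,1/\zeta_k)$.

By Strassen's theorem \cite{Strassen}, two laws in convex order admit a martingale coupling. Given $X_F$, we may thus couple $X_L$ with the Gaussian matrix $Z$ of Lemma \ref{convex} so that $\E[Z\mid X]=X_L$. For any bounded matrix function $H$ of $X_F$,
\[
\E|H(Z-X_L)|^2=\E|HZ|^2-\E|HX_L|^2=\sum_{l\in L}\E|HP_{N_l}|^2.
\]
This is $O(r^3/d)$ for $H=Q_F$, and $O(r^2/d)$ for $H=J/\sqrt\tau$.

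Set $\widetilde W=Z^TQ_FZ$ and $\widetilde\Gamma=Z^TJ^TJZ/\tau$. The matrix $\widetilde W$ has the law of $W_r$. The least singular value of $Q_FZ$ is therefore of order $r^{-1/2}$, which is much larger than $\sqrt{r^3/d}$. Also $\|\widetilde\Gamma\|\le C$ w.o.p., by \eqref{tau} and the Gaussian case of \eqref{chevet}. Hence, in probability,
\[
\|\widetilde W^{-1/2}W\widetilde W^{-1/2}-I\|\to0,\qquad\|\Gamma-\widetilde\Gamma\|\to0.
\]
As $\|(r\widetilde W)^{-1}\|$ is tight, we may replace $(W,\Gamma)$ by $(\widetilde W,\widetilde\Gamma)$.

Since $JQ_F=0$, these two matrices are independent given $X_F$. Fix $m\ge k$ and keep only the $m$ largest eigenvalues in the spectral decomposition of $(r\widetilde W)^{-1}$. This changes the eigenvalues of the product by at most $\|\widetilde\Gamma\|$ times a variable that converges in law to $1/\zeta_{m+1}$. The compression of $\widetilde\Gamma$ to the $m$ retained eigenvectors has conditional mean $I_m$. Its entries have conditional variance at most $2\|J\|^2/\tau$, which tends to $0$. The nonzero eigenvalues of the truncated product thus converge in law to $(1/\zeta_1,\dots,1/\zeta_m)$. Letting $m\to\infty$ finishes the proof.
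\end{proof}

\section{Discussion}

The normal law with variance $2\ln d$, found in \cite{HN} by means of a vine, holds for every $\varepsilon$-connected pattern of free entries. So does the Wishart law of the smallest eigenvalues. The reason is visible in Proposition \ref{cond}(1). Along the $r$ or so directions left free by all but $r$ columns, the zeros remove only a fraction $O(r/d)$ of the variance of a column. Almost all of the variance of $\ln D_d$ comes from $r=o(d)$.

We centre at $\E\ln D_d$, which depends on the graph, and we do not give a formula for it. The proofs use that $2\eta$ is an integer. They also use that the prescribed value is zero, since this makes the law invariant under changes of sign. Other prescribed values and sparse non-chordal graphs are not covered.

\section{Appendix}

Let $l\in S$ and $m\ge r_0/2$. We have $(K_S)_{ll}=|Q_{S\setminus\{l\}}x_l|^{-2}$ and $Q_{S\setminus\{l\}}\ge Q_S$. By \eqref{chi}, the following implication holds w.o.p.:
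\begin{equation}\label{diag}
\tr(Q_ST_l)\ge m\quad\Longrightarrow\quad(K_S)_{ll}\le2/m.
\end{equation}
The next lemma passes from the diagonal of $K_S$ to its norm. It uses the soft spectral edge of \cite{BSS,SV}. There the edge is followed as vectors are added one at a time; here we insert it into \eqref{ibp}.

\begin{lem}\label{soft}
Let $S\ne\emptyset$ and $r_0/2\le m\le d$. Suppose that w.o.p.\ $\tr(Q_ST_l)\ge m$ for all $l\in S$. Then w.o.p.\ $\|K_S\|\le840\,d/m^2$.
\end{lem}

\begin{proof}
Put $a=8d/m\ge8$. Let $z$ be the unique number below the spectrum of $\Sigma_S$ for which $M=(\Sigma_S-z)^{-1}$ has trace $a$. Set
\[
b=\tr M^2,\qquad\sigma_k^2=\tr(\Sigma_SM^{2k}).
\]
Then $z$ is a smooth function of $X$, and
\begin{equation}\label{M}
\|M\|\le a,\qquad\|M\|^2\le b,\qquad b\ge a^2/d,\qquad\sigma_k\le\|M\|^{k-1}\sigma_1.
\end{equation}

Let $\Omega$ be the event that the hypothesis holds and $\tr K_S\le a/4$. By \eqref{diag}, it holds w.o.p. On $\Omega$ we have $z>0$, and the eigenvalues of $\Sigma_S$ above $2z$ contribute at most $2\tr K_S\le a/2$ to $\tr M$. The other eigenvalues contribute at least $a/2$, and there are at most $2z\tr K_S\le az/2$ of them. By the Cauchy--Schwarz inequality $b\ge a/(2z)$. Since $\sigma_1^2=a+zb$,
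\begin{equation}\label{sigma}
\sigma_1^2\le3zb\qquad\text{on }\Omega.
\end{equation}

Replace $x_l$ by $x_l+tw$. Then $\Sigma_S$ changes by $t\delta+t^2|w|^2e_le_l^T$, where $\delta=e_lw^TX_S+X_S^Twe_l^T$. Differentiating the equation $\tr M=a$ twice at $t=0$ gives
\[
bz'=\tr(M^2\delta),\qquad\tfrac b2z''=(M^2)_{ll}|w|^2-\tr\big(M^2(\delta-z')M(\delta-z')\big).
\]
Put $v_k=X_SM^ke_l$, and note that $X_SMX_S^T=P_S+zX_SK_SMX_S^T$. Expanding, we find $z'=2\langle v_2,w\rangle/b$ and
\begin{align*}
\tfrac b2z''={}&(M^2)_{ll}\,w^T\big(Q_S-zX_SK_SMX_S^T\big)w-M_{ll}\,w^TX_SM^2X_S^Tw\\
&-2\langle v_1,w\rangle\langle v_2,w\rangle+\frac8b\langle v_2,w\rangle\langle v_3,w\rangle-\frac{4\tr M^3}{b^2}\langle v_2,w\rangle^2.
\end{align*}
Sum over $w$ in an orthonormal basis of the range of $T_l$, and then over $l\in S$. The matrices $X_SK_SMX_S^T$ and $X_SM^2X_S^T$ are positive semidefinite, with traces $a$ and $\sigma_1^2$. Moreover $\sum_l|v_k|^2=\sigma_k^2$. Using \eqref{M}, on $\Omega$,
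\[
\frac b2\sum_{l\in S}\tr(T_l\nabla_l^2z)\ge b(m-az)-(1+2+8+4)\,a\sigma_1^2.
\]
Let $\mathcal Lf=\sum_{l\in S}[\tr(T_l\nabla_l^2f)-\langle x_l,\nabla_lf\rangle]$. We have $\sum_l\langle x_l,\nabla_lz\rangle=2\sigma_1^2/b$ and $|\nabla z|^2=4\sigma_2^2/b^2$. By \eqref{M} and \eqref{sigma}, on $\Omega$,
\[
\mathcal Lz\ge2m-93az,\qquad|\nabla z|^2\le12z.
\]

Let $\Phi$ be a primitive of $\phi(z)=(1+e^{az-m/105})^{-1}$. Since $|\phi'|\le a\phi$,
\[
\mathcal L\Phi(z)\ge\phi(z)(2m-105az)\qquad\text{on }\Omega.
\]
The right-hand side is at least $m/2$ if $az\le m/105$, and is nonnegative if $az\le2m/105$. For larger $z$ it is at least $-105az\,e^{-az/2}$, which is negligible. By \eqref{M}, $|\mathcal L\Phi(z)|\le d^C(1+|X|^2)$ everywhere, so the complement of $\Omega$ contributes a negligible amount to the expectation. But $\E\mathcal L\Phi(z)=0$ by \eqref{ibp}. Hence w.o.p.\ $z>m/(105a)=m^2/(840d)$.
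\end{proof}

\noindent We can now prove the two propositions of Section 2.

\begin{proof}[Proof of Proposition \ref{cond}]
Fix $i$ and let $S=N_i$. Start from $A_0=[d]\setminus S$, which has at least $\varepsilon d$ elements. Obtain $A_{t+1}$ from $A_t$ by adding every vertex with at least $\varepsilon^2d/2$ neighbours in $A_t$. If at most $\varepsilon d/4$ vertices lie outside $A_t$, then $A_{t+1}=[d]$, because all degrees are at least $\varepsilon(d-1)$. Otherwise, by $\varepsilon$-connectedness, a fraction at least $\varepsilon/2$ of the outside vertices have at least $\varepsilon\#A_t/2$ neighbours in $A_t$. In that case at least $\varepsilon^2d/8$ vertices are added. Thus $A_t=[d]$ after at most $8/\varepsilon^2+1$ steps.

We claim that there are constants $c_t>0$ such that w.o.p.\ $\tr(Q_ST_l)\ge c_td$ for all $l\in A_t\cap S$. For $t=0$ the claim is empty, and we take $c_0=1$. Let $l\in A_{t+1}\setminus A_t$, and choose a set $B\subset A_t$ of
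\[
k=\big\lfloor\min(c_t/32,\varepsilon^2/2)\,d\big\rfloor
\]
neighbours of $l$. The projection $Q=Q_{[d]\setminus B}$ has rank $k+2\eta-1$. It satisfies $Q\le T_l$, since $N_l$ is disjoint from $B$. By \eqref{chi}, w.o.p.\ $|Qx_j|^2\le4k$ for $j\in B$. By \eqref{diag} and the induction hypothesis, w.o.p.\ $|X_SK_Se_j|^2=(K_S)_{jj}\le2/(c_td)$ for $j\in B\cap S$. Therefore
\[
\tr(QP_S)=\sum_{j\in B\cap S}\langle Qx_j,X_SK_Se_j\rangle\le k\sqrt{\frac{8k}{c_td}}\le\frac k2.
\]
It follows that $\tr(Q_ST_l)\ge\tr(Q_SQ)\ge k/2$, which proves the claim. Lemma \ref{soft} now gives $\|K_{N_i}\|\le C/d$ w.o.p.

\emph{Part 1.} The first bound is \eqref{chevet} with $J=Q_F$. The matrix $Q_FP_{N_i}=Q_FX_{N_i}X_{N_i}^+$ then has rank at most $r$ and squared norm at most $Cr/d$. This gives the second bound.

\emph{Part 2.} If $r\le cd$ with $c$ small, Part 1 gives $\tr(Q_FT_l)\ge r/2$ for all $l$, and we apply \eqref{diag} and Lemma \ref{soft}. For larger $r$, enlarge $F$ until its complement has $\lfloor cd\rfloor$ elements. This can only increase $(K_F)_{ll}$ and $\|K_F\|$.

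\emph{Part 3.} By Part 2, $|X_F^+|^2\le Cd/r$ and $\|X_F^+\|^2\le Cd/r^2$. Thus \eqref{chevet} gives $\|X_F^+X_L\|^2\le Cd/r$. As $X_F^+X=(I,\,X_F^+X_L)$, we obtain the first bound and also $|X_F^+X|^2\le Cd$. Finally, $|X_F^+P_{N_i}|^2\le|X_F^+X|^2\|K_{N_i}\|\le C$.
\end{proof}

\noindent The second proposition rests on the following inequality \cite[Proposition 10]{BK}. If $\mu$ is a log-concave probability measure on $\R^k$, and $\phi$ is a Lipschitz function with $\int\partial_e\phi\,d\mu=0$ for every coordinate $e$, then
\begin{equation}\label{BKineq}
\var_\mu\phi\le\sum_e\|\partial_e\phi\|^2_{H^{-1}(\mu)}.
\end{equation}
Here $\|h\|_{H^{-1}(\mu)}$ is the supremum of $\int hu\,d\mu$ over locally Lipschitz $u\in L^2(\mu)$ with $\int|\nabla u|^2d\mu\le1$. The idea of combining \eqref{BKineq} with reflection symmetries is from \cite{Klartag,BC}. In our case it yields the required bound only for a well conditioned submatrix. We recover the remaining columns by a contraction argument in the spirit of \cite{Dobrushin}.

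\begin{proof}[Proof of Proposition \ref{poincare}]
By Proposition \ref{cond}, w.o.p.\ the nonzero eigenvalues of all the matrices $X_{N_i}X_{N_i}^T/d$ exceed some $c_*>0$. Choose a smooth $\omega:\R\to[0,1]$ with $\omega(0)=1$ and $\omega=0$ on $[c_*,\infty)$. Put
\[
\Pi_i(X)=\omega\big(X_{N_i}X_{N_i}^T/d\big),
\]
so that $\Pi_i(X)=T_i$ w.o.p. The matrix $\Pi_i$ is a diagonal block of the function $s\mapsto\omega(s^2/d)$ applied to the symmetric dilation of $X_{N_i}$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Hence, for all $X,X'\in\R^{n\times d}$,
\begin{equation}\label{lip}
|\Pi_i(X)-\Pi_i(X')|^2\le\frac{C_1}d|X-X'|^2,
\end{equation}
with a constant $C_1\ge1$. Let $L$ consist of the last $\lfloor d/(6C_1)\rfloor$ indices, and let $F$ be its complement.

\medskip\noindent\emph{Step 1: functions of $X_F$.} Let $\tilde f(X_F)$ be invariant and $C^1$, with $\tilde f$ and $\nabla\tilde f$ polynomially bounded in $d$. We show that, up to a negligible term,
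\begin{equation}\label{top}
\var\tilde f\le C\,\E|\nabla\tilde f|^2.
\end{equation}
The function $\tilde f$ depends on the correlation matrix $R_F$ and on the lengths $|x_i|$, $i\in F$. These are independent by \eqref{radii}, so $\var\tilde f$ is at most the sum of the two expected conditional variances. A chi distribution has Poincar\'e constant at most $1$, so the lengths contribute at most $\E|\nabla\tilde f|^2$.

Now fix the lengths. By Proposition \ref{cond} and \eqref{radii}, w.o.p.\ the spectrum of $R_F$ lies in a fixed interval $(c_2,C_2)$ with $c_2>0$. Multiply $\tilde f$ by a Lipschitz function of the extreme eigenvalues of $R_F$, equal to $1$ on this event and to $0$ unless the spectrum lies in $[c_2/2,2C_2]$. Call the product $\phi$, viewed as a function of the free entries of $R_F$. It differs from $\tilde f$ by a negligible amount in $L^2$.

A change $\delta$ of $R_F$ is produced, to first order, by moving the matrix $U$ of unit columns by $\frac12UR_F^{-1}\delta$. Hence w.o.p.\ $|\nabla\phi|^2\le C\max_i|x_i|^2|\nabla\tilde f|^2\le Cd|\nabla\tilde f|^2$. The exceptional event contributes a negligible amount to $\E|\nabla\phi|^2$.

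The law $\mu$ of $R_F$ is log-concave by Pr\'ekopa's theorem, because $\eta\ge1$. Let $e=\{i,j\}$ be an edge inside $F$, and let $h=\partial_e\phi$. Write $\E_i$ and $\var_i$ for conditioning on the directions of all columns other than $i$. By Lemma \ref{column}, $x_i/|x_i|$ is then uniform on a sphere of dimension at least $\varepsilon d$. The function $h$ is odd in $x_i$, so $\E_ih=0$. The Poincar\'e inequality on the sphere gives, for any test function $u(R_F)$,
\[
\var_iu\le\frac{\|R_{F\setminus\{i\}}\|}{\varepsilon d}\,\E_i|\nabla u|^2.
\]
Since $h=0$ unless $\|R_{F\setminus\{i\}}\|\le2C_2$, we obtain
\[
\E[hu]\le\E\sqrt{\E_ih^2\cdot\var_iu}\le Cd^{-1/2}\sqrt{\E h^2\cdot\E|\nabla u|^2}.
\]
Thus \eqref{BKineq} gives $\var_\mu\phi\le(C/d)\int|\nabla\phi|^2d\mu$. Averaging over the lengths proves \eqref{top}.

\medskip\noindent\emph{Step 2: resampling $X_L$.} A \emph{sweep} visits each $i\in L$ in turn and replaces $x_i$ by $\Pi_i\xi$. Here $\Pi_i$ is evaluated at the current matrix, and $\xi$ is a fresh standard normal vector. Let $\xi_1,\xi_2,\dots$ be the vectors used in $d$ sweeps. With this same noise, let $\widetilde X$ be the outcome started from $(X_F,0)$, and $X'$ the outcome started from $X$.

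With $T_i$ in place of $\Pi_i$, each update preserves the law of $X$, by Lemma \ref{column}. There are at most $d^2$ updates. So w.o.p.\ $X'$ coincides with a matrix that has the law of $X$.

Let $\alpha_t$ be the mean squared distance between the two runs after $t$ sweeps. By \eqref{lip}, each column produced in sweep $t$ contributes at most $(C_1/d)(\alpha_{t-1}+\alpha_t)$ to $\alpha_t$. Hence $\alpha_t\le\frac16(\alpha_{t-1}+\alpha_t)$, and $\E|\widetilde X-X'|^2\le5^{-d}nd$. By the bounds on $f$ and its derivatives, replacing $X$ by $\widetilde X$ changes $\var f$ and $\E|\nabla f|^2$ by negligible amounts.

\medskip\noindent\emph{Step 3: the derivative of $\widetilde X$.} In this step all expectations are conditional on $X_F$. Differentiate the run started from $(X_F,0)$ when $X_F$ moves in a fixed direction $V$ and each $\xi_s$ moves in a direction $v_s$ that depends only on $\xi_1,\dots,\xi_s$. All derivatives of the run grow at most polynomially in the noise, so we may differentiate under expectations. If $\dot X$ is the derivative of the matrix before update $s$, the new column has derivative
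\[
\Pi_iv_s+D\Pi_i[\dot X]\,\xi_s.
\]
The vector $\xi_s$ is independent of the current matrix and of $\dot X$. By \eqref{lip}, this derivative has mean square at most $2\E|v_s|^2+(2C_1/d)\E|\dot X|^2$.

Let $\beta_t=\E|\dot X_L|^2$ after $t$ sweeps, and let $\gamma_t$ be the sum of $\E|v_s|^2$ over sweep $t$. Then $\beta_0=0$ and $\beta_t\le2\gamma_t+\frac13(|V|^2+\beta_{t-1}+\beta_t)$. Equivalently, $\beta_t\le3\gamma_t+\frac12|V|^2+\frac12\beta_{t-1}$. The derivative $\dot X$ of the final matrix therefore satisfies
\begin{equation}\label{deriv}
\E|\dot X|^2\le2|V|^2+3\gamma,\qquad\gamma=\sum_s\E|v_s|^2.
\end{equation}

Let $\tilde f(X_F)=\E f(\widetilde X)$. It is invariant, because the updates commute with rotations and do not see the signs of the columns in $F$. Taking all $v_s=0$ in \eqref{deriv} gives
\begin{equation}\label{gradF}
|\nabla\tilde f|^2\le2\,\E|\nabla f(\widetilde X)|^2.
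\end{equation}
Next take $V=0$ and $v_s=\E[\nabla_{\xi_s}f(\widetilde X)\mid\xi_1,\dots,\xi_s]$. The Gaussian Poincar\'e inequality, applied to each martingale increment of $f(\widetilde X)$, gives $\var(f(\widetilde X)\mid X_F)\le\gamma$. By the chain rule and \eqref{deriv},
\[
\gamma=\E\langle\nabla f(\widetilde X),\dot X\rangle\le\big(3\gamma\,\E|\nabla f(\widetilde X)|^2\big)^{1/2}.
\]
Hence
\begin{equation}\label{condvar}
\var(f(\widetilde X)\mid X_F)\le3\,\E|\nabla f(\widetilde X)|^2.
\end{equation}

Finally, remove the conditioning. The law of total variance, with \eqref{top}, \eqref{gradF} and \eqref{condvar}, bounds $\var f(\widetilde X)$ by $C\,\E|\nabla f(\widetilde X)|^2$ plus a negligible term. Step 2 transfers this bound to $X$.
\end{proof}

\end{document}
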